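# Linear Representation Capacity Required by Inferior Target Shaping in Cooperative Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Inferior target shaping (ITS) rewrites the targets of poor joint actions so that an incomplete joint Q value function has no non-optimal self-transition node (STN). We ask how incomplete that function can be. We study one-step games with $n$ agents, $m$ actions each and independent $\epsilon$-greedy exploration. Fitting is by exact least squares in a fixed linear space containing linear value decomposition (LVD). Let $p=\epsilon(m-1)/m$.

For any shaping of inferior targets to leave only near-optimal STNs in every game, the space needs dimension at least $\frac12(1-p)^{-n}$. Dimension $n^2m(1-p)^{-n}$ suffices, using a variant of ITS with an exponentially small margin. For sums of $k$-agent tables, the least sufficient order is $2np+O(\sqrt{np}+1)$ when $p\le\frac12$, and $n$ when $p>\frac12$. We also give exact conditions for coordination graphs and for the original ITS under LVD. Nonlinear mixers and prioritized replay are outside our scope.

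## 1. Introduction

Value decomposition makes cooperative multi-agent reinforcement learning scalable by replacing a table over joint actions with a much smaller function. The price is relative overgeneralization: a poor greedy action can generate data whose best fit makes the same action greedy again. Wan et al. (2022) call such a fixed point a self-transition node (STN).

There are two kinds of remedy. One enlarges the function class, up to complete representation capacity. The other keeps the class small and biases the regression. Inferior target shaping (ITS), a component of the greedy-based value representation of Wan et al., is of the second kind. When at most one action is superior to the greedy action, they show that ITS removes a non-optimal STN once exploration is large enough. Their Appendix H.1 notes that this condition can fail when there are several superior actions. Related work is discussed in Appendix A.

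In this paper, we ask how much of the first remedy is still needed once the second is applied. *At a given exploration rate, what is the smallest representation on which shaping the inferior targets works for every game?* For fixed linear representations in one-step games, the answer is the reciprocal of the probability that the team plays greedily, up to a polynomial factor. Under the exploration condition proposed for ITS, with fixed hyper-parameters, this is a constant fraction of the complete table.

We make three contributions in this setting. (1) We characterize the representations on which inferior targets can be shaped successfully, and give one rule that works on all of them. (2) We determine the least dimension up to a factor $2n^2m$, and the least interaction order up to lower-order terms. The second result also closes, asymptotically, a gap left by Benjamini et al. (2012) for $k$-wise independent bits. (3) We find the exact admissible exploration rates for every coordination graph, and for the original ITS under LVD.

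## 2. Preliminaries

### 2.1 Matrix Games and Representations

There are $n\ge2$ agents, each with an action set $U$ of size $m\ge2$. A *game* is a true Q value function $\mathcal Q:U^n\to(0,\infty)$.

Fix $\epsilon\in(0,1]$. Given a greedy joint action $\acute u$, each agent $a$ independently plays uniformly with probability $\epsilon$, and plays $\acute u^a$ otherwise. Denote this distribution by $\pi_{\acute u}$ and its expectation by $\mathbb E$. Let $W(u)$ be the number of agents with $u^a\ne\acute u^a$, and put

$$p=\frac{\epsilon(m-1)}m,\qquad \lambda=\mathbb EW=np,\qquad \pi_0=\pi_{\acute u}(\acute u)=(1-p)^n .$$

A *representation* is a linear space $V$ of functions on $U^n$ that contains all sums $\sum_a\mathcal U^a(u^a)$. It does not depend on the game or on $\acute u$. We write $V_k$ for the span of the functions of at most $k$ agents. Thus $V_1$ is LVD and $V_n$ is the complete table. The monotonic decomposition analysed in Appendix C.1 of Wan et al. has action-independent mixing coefficients, so it also gives $V_1$.

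### 2.2 Target Shaping and STNs

Fix a tolerance $e_0>0$. An action $u$ is *superior* if $\mathcal Q(u)>(1+e_0)\mathcal Q(\acute u)$. The other non-greedy actions are *inferior*.

A *shaping rule* produces a target $T$ that equals $\mathcal Q$ on the greedy and superior actions. On inferior actions, $T$ may depend arbitrarily on $\mathcal Q$, $\acute u$ and the learned function $Q$. The *original ITS*, in the positive-value form analysed by Wan et al., uses the inferior target $(1-\alpha)Q(\acute u)$. We take $0<\alpha<1$.

**Definition 1 (STN).** The node $\acute u$ is an STN if some $Q\in V$ attains its maximum at $\acute u$ and is the $L^2(\pi_{\acute u})$-projection onto $V$ of its own target $T$.

**Definition 2 (Reliability).** A rule is *reliable* if, in every game, the optimal nodes are STNs and no STN has a superior action. A representation *supports shaping* at rate $\epsilon$ if some rule is reliable on it.

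Under a reliable rule, every STN is within a factor $1+e_0$ of optimal. If the optimum exceeds all other values by more than that factor, it is the unique STN.

## 3. Investigation of Target Shaping for Linear Representations

### 3.1 Graded Inferior Target Shaping

Beyond LVD, the original ITS can destabilize the optimum itself. On $V_2$ with $n=4$ and $p<\frac14$, the optimal node is never an STN (Appendix B.3). We therefore grade the margin by the number of deviating agents. *Graded ITS* gives an inferior action the target

$$T(u)=\Big(1-\alpha\frac{W(u)}n\Big)Q(\acute u).$$

### 3.2 A Necessary and Sufficient Condition

A *certificate* for $\acute u$ is a function $h\in V$ with

$$h(\acute u)=-1,\qquad h(u)\ge0\ \ (u\neq\acute u),\qquad \mathbb Eh\le0 .$$

A *decoy* for $\acute u$ is a probability distribution $\nu$ with support exactly $U^n\setminus\{\acute u\}$ such that $\mathbb E_\nu g=\mathbb Eg$ for all $g\in V$. It never plays the greedy action, yet no average of a function in $V$ distinguishes it from $\epsilon$-greedy play.

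**Theorem 1.** The following are equivalent.

- (a) $V$ supports shaping.
- (b) Every joint action has a certificate.
- (c) No joint action has a decoy.

If they hold, graded ITS is reliable whenever $\frac{\alpha}{1-\alpha}\le e_0(\epsilon/m)^n$. If they fail, there is a game whose unique *worst* action is an STN, and the unique maximizer of its fit, under every shaping rule.

The proof is in Appendix B. It also shows that when these conditions fail, weighting the loss of superior actions by any constant $w\ge1$ does not restore reliability.

## 4. Representation Capacity Required by Target Shaping

### 4.1 Number of Parameters

**Theorem 2.** The least dimension $D$ of a representation that supports shaping satisfies

$$\frac1{2\pi_0}\ \le\ D\ \le\ \frac{n^2m}{\pi_0}.$$

The proof is in Appendix C. The lower bound applies to arbitrary features. For the upper bound, we colour the joint actions and keep a separate LVD for each colour. This representation need not allow decentralized maximization.

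Write $\eta_1=(\epsilon/m)^{n-1}$ and $\eta_2=(1-p)^{n-1}$. The exploration condition of Wan et al. is

$$\frac{\eta_1}{\eta_2}>\eta_0:=\frac{\alpha}{\alpha+e_0}.\tag{1}$$

Put $t=\frac{\epsilon/m}{1-p}\le1$. Then $t^{n-1}=\eta_1/\eta_2$ and $(1-p)^{-1}=1+(m-1)t\ge mt$. Hence (1) gives

$$D\ge\tfrac12(mt)^n>\tfrac12\eta_0^2\,m^n .$$

At these rates, a constant fraction of the complete table is necessary.

The proofs of Theorems 1 and 2 also apply when one shared coin makes the whole team explore, with $(\epsilon/m)^n$ replaced by $\epsilon/m^n$. In that case $\pi_0\ge1-\epsilon$, so polynomial dimension suffices for fixed $\epsilon<1$. The exponential cost comes from the independence of the agents' coins.

### 4.2 Order of Interaction

**Theorem 3.** Let $k^*$ be the least $k\ge1$ such that $V_k$ supports shaping. If $p>\frac12$, then $k^*=n$. If $p\le\frac12$, then

$$2\lambda-6\sqrt\lambda\ <\ k^*\ \le\ 2\lceil\lambda\rceil-1 .$$

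For $p\le\frac12$, the tables must therefore couple about twice as many agents as deviate in an average step. The proof is in Appendix D.

The theorem has a consequence in probability. For $0<p\le\frac12$, let $n_c$ be the least number of $k$-wise independent bits, each of mean $1-p$, that can have probability zero of all being 1. Benjamini et al. (2012, Theorem 27) prove a lower bound that implies $n_c\ge k/(2p)$. They also prove $n_c\le C(k/p)\log(1/p)$ when $1/p$ is a prime power.

Under a decoy for $V_k$, the bits $\mathbf 1\{u^a=\acute u^a\}$ have exactly the required properties. Taking $m=2$ and $\epsilon=2p$ in Theorems 1 and 3 gives

$$n_c\le\Big\lceil\big(\sqrt{k/2}+3\big)^2\big/p\Big\rceil .$$

So $n_c\sim k/(2p)$ as $k\to\infty$, uniformly in $p\le\frac12$.

### 4.3 Coordination Graphs

For a graph on the agents, consider LVD together with a two-agent table on every edge.

**Theorem 4.** If the graph has $\kappa$ connected components, this representation supports shaping if and only if

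$$np-(n-\kappa)p^2\le1 .$$

LVD thus allows exactly $p\le1/n$. Every connected graph allows exactly $p\le1/(n-1)$, so the complete graph is no better than a spanning tree. The proof is in Appendix E.

### 4.4 The Original ITS under LVD

**Theorem 5.** Let $\beta=e_0(1-\alpha)/\alpha$. The original ITS is reliable on $V_1$ if and only if

$$\lambda\le1,\qquad (1+e_0)\frac{\eta_1}{\eta_2}+\beta\eta_1\ge1,\qquad (1+e_0)\frac{1-\lambda}{1-p}+\beta\eta_2\ge1 .\tag{2}$$

The second inequality plays the role of (1) and bounds exploration from below. The other two bound it from above. The proof is in Appendix F.

## 5. Examples in One-step Matrix Games

Take $m=3$, $\alpha=0.1$ and $e_0=0.3$.

**Two agents.** Condition (1) reads $\epsilon>0.5$. By Theorem 5, the reliable range is $0.6125\ldots\le\epsilon\le0.75$. For instance, let $\epsilon=0.9$ and

$$\mathcal Q=\begin{pmatrix}1&10&10\\10&2&2\\10&2&2\end{pmatrix}.$$

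At the top-left node no action is inferior, so no rule changes any target. Each agent's greedy action has conditional mean $6.4$, and its other actions have conditional mean $5.2$. The worst action is therefore an STN of LVD.

**Four agents.** Theorems 3 and 4 give these exact ranges.

| Representation | Supports shaping exactly when |
|---|---|
| LVD | $\epsilon\le3/8$ |
| Any connected coordination graph | $\epsilon\le1/2$ |
| All three-agent tables | $\epsilon\le3/4$ |
| Complete table | $\epsilon\le1$ |

Here (1) requires $\epsilon$ above approximately $0.84$, where only the last row qualifies.

## 6. Conclusion

For fixed linear representations in one-step games, the capacity that inferior target shaping needs is set by exploration. It is about $1/\pi_0$ parameters, or interactions of order about $\min(2\lambda,n)$.

These are worst-case statements about STNs, and they do not assert convergence of training. Our general positive result uses an exponentially small margin. We do not treat nonlinear mixers or features that depend on the greedy action. Nor do we treat superior experience replay, whose sampling distribution depends on the game. The lower bounds show that, at large independent exploration rates, a small model needs some such ingredient beyond shaping.

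## Appendix A. Related Work

### A.1 Value Decomposition

STNs, ITS and condition (1) are due to Wan et al. (2022). Wang et al. (2021) give the closed form of the LVD fit under product distributions, which we use in Appendix F. Mahajan et al. (2019) show that exploration need not rescue QMIX, and Rashid et al. (2020) bias its projection with weights. Böhmer et al. (2020) use coordination graphs against relative overgeneralization.

The closest later result is Theorem 5.3 of Tao et al. (2026). For an ideal monotonic mixer and shared-coin exploration, it shows that lowest-valued actions are unstable when $\epsilon$ is small enough for the given game. Our guarantees are uniform over games, and they treat the size of a linear representation as the unknown.

### A.2 Limited Independence

The duality between certificates and decoys is the usual one between polynomials and limited independence (Benjamini et al., 2012). The upper bound on $k^*$ is essentially their lower bound on $n_c$. The new half of Theorem 3 for $p\le\frac12$ is the lower bound on $k^*$.

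Extremal polynomials with paired roots appear in Peled et al. (2008). The Poisson analogue of our problem is Selberg's model problem in sieve theory, for which Brady (2017) obtained a bound of the same shape. Appendix D.3 is a binomial counterpart of that bound.

The certificate in Theorem 4 is Hunter's (1976) inequality, whose tightness under pairwise independence was shown by Ramachandra and Natarajan (2023). Theorem 2 uses a rank inequality of Fan and Hoffman (1954) and a colouring argument of Lovász (1966).

## Appendix B. STNs under Target Shaping

Write $\pi=\pi_{\acute u}$. We may assume that a certificate has mean zero. Indeed, if $\mathbb Eh<0$, then $h-\mathbb Eh$ is positive off $\acute u$ and has mean zero. It is therefore negative at $\acute u$ and can be rescaled.

### B.1 Certificates Give Reliability

Assume (b), and scale the game so that $\mathcal Q(\acute u)=1$. If $\acute u$ is optimal, then $Q=1-\alpha W/n$ lies in $V$ and equals its own graded target. So $\acute u$ is an STN.

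Now let $\acute u$ be any STN, with fit $Q$, and put $G=Q(\acute u)=\max Q$. The rest of the argument applies to both graded and original ITS. In both, each inferior target is $G$ times a number in $[1-\alpha,1]$.

Since $V$ contains the constants, $\mathbb ET=\mathbb EQ\le G$. If $G\le0$, then $T\ge G$ everywhere and $T(\acute u)>G$, which is impossible. Hence $G>0$. Put $B=(1-\alpha)G$.

For a mean-zero certificate $h$, orthogonality of $T-Q$ to $V$ gives

$$\mathbb E[hT]=\mathbb E[hQ]=\mathbb E[h(Q-G)]\le0 .\tag{3}$$

If $B>1$, then $T>1=T(\acute u)$ off $\acute u$. Since $h$ is positive somewhere, $\mathbb E[hT]=\mathbb E[h(T-1)]>0$, contradicting (3). Hence $B\le1$, and $T\ge B$ everywhere.

A superior action has $T-B>e_0$ and probability at least $(\epsilon/m)^n$. Its existence would give

$$e_0(\epsilon/m)^n<\mathbb ET-B\le G-B=\frac{\alpha B}{1-\alpha}\le\frac{\alpha}{1-\alpha}.$$

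This contradicts the choice of $\alpha$, so (b) implies (a).

### B.2 Missing Certificates Give Non-optimal STNs

Suppose $\acute u$ has no certificate. Restrict the mean-zero functions of $V$ to $U^n\setminus\{\acute u\}$. The resulting subspace contains no nonzero nonnegative vector, since such a vector would rescale to a certificate.

By Stiemke's lemma, such a subspace is orthogonal to a strictly positive vector. Normalize that vector to a distribution $\nu$. Orthogonality to $g-\mathbb Eg$ for every $g\in V$ says that $\nu$ is a decoy. Thus (c) implies (b).

Given a decoy $\nu$, the projection of $\nu/\pi$ onto $V$ is the constant 1. For small $\delta>0$, the function $f=\nu/\pi-\delta W$ vanishes at $\acute u$ and is positive elsewhere. Its projection $1-\delta W$ has the unique maximizer $\acute u$.

Let $\mathcal Q=1+Kf$, with $K$ so large that all non-greedy actions are superior. Every rule then has $T=\mathcal Q$, and the unique worst action $\acute u$ is an STN. Thus (a) implies (c), which proves Theorem 1. ∎

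For a superior weight $w\ge1$, multiply $\pi$ by $w$ off $\acute u$ and normalize to obtain $\pi'$. A certificate under $\pi'$ is also one under $\pi$. If there is none under $\pi$, apply the construction above to $\pi'$. All non-greedy actions are superior in the resulting game, so its weighted loss is proportional to the loss under $\pi'$.

### B.3 The Original ITS beyond LVD

Let $\theta=p/(1-p)$. Define $\chi_a=\theta$ if $u^a=\acute u^a$, and $\chi_a=-1$ otherwise. These variables are independent with mean zero, and $\mathbf 1_{\acute u}=\pi_0\prod_a(1+\chi_a)$. So the projection of $\mathbf 1_{\acute u}$ onto $V_k$ is

$$\pi_0\sum_{|S|\le k}\ \prod_{a\in S}\chi_a .\tag{4}$$

At an optimal STN of the original ITS, $T=B+(1-B)\mathbf 1_{\acute u}$. Since $G>B$ and (4) is positive at $\acute u$, we have $1-B>0$. So (4) must be maximal at $\acute u$.

For $n=4$ and $k=2$, it equals $\pi_0(1+4\theta+6\theta^2)$ at $\acute u$ and $3\pi_0$ where $W=4$. The second value is larger when $p<\frac14$.

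## Appendix C. The Least Dimension

### C.1 Lower Bound

Let $V$ support shaping, and choose a mean-zero certificate $h_x$ for each joint action $x$. Its negative part has mean $\pi_0$ under $\pi_x$, and hence so does its positive part. Thus

$$\sum_y\pi_x(y)\,|h_x(y)|=2\pi_0 .\tag{5}$$

We now sample many joint actions so that each is an $\epsilon$-greedy perturbation of every other. Let $M$ be the $\epsilon'$-greedy transition matrix on $U^n$, where $1-\epsilon'=\sqrt{1-\epsilon}$. It is symmetric, and $M^2(x,y)=\pi_x(y)$.

Draw $z$ uniformly, and then draw $u_1,\dots,u_N$ independently from $M(z,\cdot)$. For $i\ne j$,

$$\Pr(u_i=x,\ u_j=y)=m^{-n}\pi_x(y).$$

Put $A_{ij}=h_{u_i}(u_j)$ and $L_i=\sum_j|A_{ij}|$. Every row of $A$ is the restriction of a function in $V$, so $\operatorname{rank}A\le\dim V$. Also $A_{ii}=-1$. By (5), $L_i$ has mean $1+2(N-1)\pi_0$.

Divide row $i$ by $-L_i$. The new matrix has absolute row sums equal to 1, so its eigenvalues have modulus at most 1. Its trace is therefore at most its rank:

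$$\sum_i\frac1{L_i}\le\dim V .$$

Averaging and applying Jensen's inequality gives

$$\dim V\ge\frac N{1+2(N-1)\pi_0}.$$

Let $N\to\infty$.

### C.2 Upper Bound

For $x\ne y$, let $\omega(x,y)=\pi_x(y)\,(d_H(x,y)-1)$, where $d_H$ is the Hamming distance. These weights are symmetric and nonnegative, and $\sum_{y\neq x}\omega(x,y)\le n-1$.

Let $R=\lceil(n-1)/\pi_0\rceil\le n/\pi_0$. Choose a colouring $\phi:U^n\to\{1,\dots,R\}$ that minimizes the total weight of monochromatic pairs. Each $x$ has weight at most $(n-1)/R\le\pi_0$ to its own colour, since otherwise recolouring $x$ would lower the total.

Let $V$ consist of the functions $u\mapsto\sum_a\mathcal U^a(\phi(u),u^a)$. It contains LVD and has dimension at most $Rnm$. The function

$$h(u)=\mathbf 1\{\phi(u)=\phi(\acute u)\}\,(W(u)-1)$$

belongs to $V$, equals $-1$ at $\acute u$, and is nonnegative elsewhere. Its mean is at most $-\pi_0+\pi_0=0$. So it is a certificate, and Theorem 1 completes the proof of Theorem 2. ∎

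## Appendix D. The Least Order

### D.1 The Case $p>\frac12$

The function $\psi=\big(-\frac{1-p}{p}\big)^W$ is a product of $n$ independent mean-zero factors, one for each agent. It is therefore orthogonal to $V_{n-1}$. It equals 1 at $\acute u$ and has modulus less than 1 elsewhere. Hence $(1-\psi)\pi$ is a decoy for $V_{n-1}$ and all its subspaces. The space $V_n$ has the certificate $-\mathbf 1_{\acute u}$, so $k^*=n$.

### D.2 Upper Bound

We use standard facts about Krawtchouk polynomials. Let $Y\sim\mathrm{Bin}(N,p)$, $\mu=Np$ and $r=1-p$. For $0\le j\le N$, the polynomials

$$K_j(x)=\sum_{i=0}^j(-1)^i\frac{\binom ji\binom xi}{\binom Ni p^i}$$

have degree $j$ and are orthogonal for the law of $Y$, with $\|K_j\|^2=r^N/\Pr(Y=j)$. Directly from the formula,

$$K_j(0)=1,\quad K_j(1)=1-\frac j\mu,\quad K_j(2)=\Big(1-\frac j\mu\Big)^2-\frac{j(N-j)}{(N-1)\mu^2}.\tag{6}$$

Take $N=n$ and $d=\lceil\lambda\rceil$. Then $K_d(1)\le0$, so $K_d$ has a zero $x_1\in(0,1]$. The polynomial

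$$P(x)=\frac{x_1K_d(x)^2}{x-x_1}$$

has degree $2d-1$, equals $-1$ at 0, and is nonnegative for $x\ge1$. By orthogonality, $\mathbb EP(W)=0$. So $P(W)$ is a certificate in $V_{2d-1}$.

### D.3 Lower Bound

Let $p\le\frac12$. The claim is trivial for $\lambda<9$. Otherwise put $d=\lfloor\lambda-3\sqrt\lambda\rfloor+1$ and $k=2d-1<n$. We show that $V_k$ has no certificate. This gives $k^*\ge2d>2\lambda-6\sqrt\lambda$.

**Step 1: paired roots.** The conditional expectation of a certificate given $W$ is a polynomial $P(W)$ of degree at most $k$. It satisfies $P(0)=-1$ and $P\ge0$ on $\{1,\dots,n\}$. It suffices to prove $\mathbb EP(W)>0$ for all such polynomials.

They form a polyhedron containing no line, on which the mean is bounded below. So the minimum is attained at a vertex, where $P$ has $k$ distinct zeros in $\{1,\dots,n\}$. These are all of its roots. Since $P(0)<0\le P(1)$, one of them is 1.

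The quotient $F=P/(x-1)$ has even degree, is positive at 0, and has all its roots in $\{2,\dots,n\}$. It is nonnegative on that set, and hence at every integer. Its simple roots therefore split into pairs of consecutive integers. So

$$P(x)=(x-1)F(x),\qquad F(x)=S(x)S(x+1),\qquad\deg S=d-1 .$$

Writing $b_x=\Pr(W=x)$, we obtain

$$\mathbb EP(W)\ge\mathbb EF(W)-2b_0F(0)-b_1F(1).\tag{7}$$

**Step 2: a positive quadratic form.** Now take $N=n+1$, and expand $S=\sum_{j<d}c_jK_j/\|K_j\|$. We have

$$\mathbb E[Y S(Y)^2]=Np\,\mathbb ES(W+1)^2,\qquad \mathbb E[(N-Y)S(Y)^2]=Nr\,\mathbb ES(W)^2,$$

$$Npr\,\mathbb E\big(S(W+1)-S(W)\big)^2=\sum_jjc_j^2 .$$

The first two are binomial identities. The third is the Fourier formula for total influence on the $p$-biased cube, where $K_j$ lies in level $j$. Expanding the square and using $p\le\frac12$,

$$2\mu r\,\mathbb EF(W)=\mathbb E\big[(\mu+(1-2p)Y)S(Y)^2\big]-\sum_jjc_j^2\ \ge\ \mathcal E:=\sum_{j<d}(\mu-j)c_j^2 .\tag{8}$$

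Since $\mu\ge\lambda\ge9$, every $j<d$ satisfies $\mu-j\ge\tau:=3\sqrt\mu$. In particular, $\mathbb EF(W)>0$.

**Step 3: the two lost terms are small.** For $j<d$ we have $j(N-j)/(N-1)\le j\le(\mu-j)^2$. So (6) gives $|K_j(x)|\le(1-j/\mu)^x$ for $x=0,1,2$. The fourth central moment of $Y$ satisfies

$$M_4\le3\mu^2r^2+\mu r\le\tfrac{28}9\,r\mu^2 .$$

By Cauchy–Schwarz, for $x=0,1,2$,

$$S(x)^2\le\mathcal E\,r^{-N}\mu^{-2x}\sum_{j<d}\Pr(Y=j)(\mu-j)^{2x-1}\le\mathcal E\,r^{-N}\mu^{-2x}M_4\,\tau^{2x-5}.$$

Now use $b_0=r^{N-1}$, $b_1\le\mu r^{N-2}$ and (8):

$$2b_0F(0)\le\frac{4M_4}{\tau^4}\,\mathbb EF(W)\le\frac{112}{729}\,\mathbb EF(W),$$

$$b_1F(1)\le\frac{2M_4}{r\mu\tau^2}\,\mathbb EF(W)\le\frac{504}{729}\,\mathbb EF(W).$$

The two fractions sum to less than 1, so (7) gives $\mathbb EP(W)>0$. This proves Theorem 3. ∎

## Appendix E. Coordination Graphs

Put $x_a=\mathbf 1\{u^a\ne\acute u^a\}$, and choose a spanning forest $\mathcal F$ with $n-\kappa$ edges. The function

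$$h=\sum_ax_a-\sum_{ab\in\mathcal F}x_ax_b-1$$

is one less than the number of components that the deviating agents induce in $\mathcal F$. It is a certificate when $np-(n-\kappa)p^2\le1$.

Conversely, let $\bar h(x)$ be the conditional expectation of any certificate given $x$. It is a linear combination of 1, the $x_a$, and the products $x_ax_b$ along edges. Checking each of these monomials shows that

$$\mathbb E\bar h-\bar h(0)=p(1-p)\sum_a\big[\bar h(\mathbf 1_{\{a\}})-\bar h(0)\big]+p^2\sum_C\big[\bar h(\mathbf 1_C)-\bar h(0)\big],$$

where $C$ ranges over the components of the graph. The left side is at most 1, and every bracket is at least 1. Hence $np(1-p)+\kappa p^2\le1$, which proves Theorem 4. ∎

## Appendix F. STNs under the Original ITS

The condition $\lambda\le1$ is necessary by Theorem 4, so assume it. Label each agent's actions $0,\dots,m-1$, with $\acute u=0$.

The LVD fit of a function $f$ is

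$$\sum_if_i(u^i)-(n-1)\mathbb Ef,\qquad f_i(v)=\mathbb E[f\mid u^i=v]$$

(Wang et al., 2021). The fit has the same conditional means as $f$. So if it attains its maximum $c$ at 0, then

$$f_i(v)\le f_i(0)\quad\text{and}\quad f_i(v)\le c\qquad\text{for all }i,v .\tag{9}$$

### F.1 Sufficiency

Scale so that $\mathcal Q(0)=1$. By (4), the fit of $\mathbf 1_0$ has a positive maximum $\sigma$ at 0. At an optimal node, self-consistency reads $\alpha G=(1-(1-\alpha)G)\sigma$. Its solution has $G>0$, so $1-(1-\alpha)G>0$ and the node is an STN.

Suppose that (2) holds and some STN has a superior action. In the notation of B.1, put

$$f=T-B\ge0,\qquad a=f(0)=1-B,\qquad c=\alpha G .$$

Then $c$ is the maximum of the fit of $f$, and $a+\frac{1-\alpha}{\alpha}c=1$. The function $f$ vanishes on inferior actions. Its least value $b$ on superior actions satisfies

$$b>a+e_0=(1+e_0)a+\beta c .\tag{10}$$

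Applying (9) to a coordinate of any superior action gives $c\ge b\eta_1$. We distinguish three cases.

*Case 1: some superior action has $2\le W\le n-1$.* The function $W-\lambda$ is a positive multiple of a mean-zero certificate, so (3) gives $\mathbb E[f(W-\lambda)]\le0$. The action in question has probability $\pi_0t^W$. Hence $a\lambda\ge b\,t^W(W-\lambda)$. Since $W-\lambda\ge1\ge\lambda$, we get $a\ge bt^{n-1}=b\eta_1/\eta_2$.

*Case 2: all superior actions have $W=n$.* For such an action $u$, (9) gives $a\eta_2=f_1(0)\ge f_1(u^1)\ge b\eta_1$.

In both cases, (10) contradicts the second inequality of (2).

*Case 3: all superior actions have $W\in\{1,n\}$, and some have $W=1$.* Let $b'\ge b$ be the largest value of $f$ on $\{W=1\}$, attained when agent $i$ plays $v$. Then

$$b'\eta_2\le f_i(v)\le f_i(0)\le a\eta_2+b'(n-1)p(1-p)^{n-2}.$$

So $a\ge b\frac{1-\lambda}{1-p}$ and $c\ge b\eta_2$. Now (10) contradicts the third inequality of (2).

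### F.2 Necessity

If the second inequality of (2) fails, let $f=1$ on the actions $(v,\dots,v)$ with $v\ne0$, and let $f(0)=\eta_1/\eta_2$. If instead the third fails, let $f=1$ on $\{W=1\}$, and let $f(0)=\frac{1-\lambda}{1-p}$. In both cases set $f=0$ elsewhere.

All the conditional means $f_i(v)$ equal $\eta_1$ in the first case and $\eta_2$ in the second. So the fit is that constant, which we call $c$. With $a=f(0)$ and $b=1$, the failed inequality says $b>(1+e_0)a+\beta c$.

Rescale $f$, and with it $a$, $b$ and $c$, so that $a+\frac{1-\alpha}\alpha c=1$. Put $B=1-a$. Define $\mathcal Q=1$ at 0, $\mathcal Q=B+b$ on the chosen actions, and $\mathcal Q=\frac12$ elsewhere.

The chosen actions are superior, because $B+b>B+a+e_0=1+e_0$. The constant function $Q=B+c$ satisfies $(1-\alpha)Q(0)=B$, so its ITS target is $B+f$, whose fit is $Q$. Thus 0 is an STN with a superior action. This proves Theorem 5. ∎
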